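\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\z}{\cdot}

\title{King Chasing in Generalized Chinese Chess is\\ EXPTIME-complete with Four Attacking Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The king chasing problem asks whether Red can force checkmate while giving check on every move, in Chinese Chess with an enlarged board and enlarged palaces. Li, Zhang and Yang showed that it is NP-hard, and left PSPACE-hardness and EXPTIME-hardness open. We show that it is EXPTIME-complete even if Red has only her king, two rooks and two cannons, so that only Black's army grows with the board. When Red may have arbitrarily many cannons, we also determine the running time up to the constant in the exponent: on $n\times n$ boards it is $2^{\Theta(n^2)}$, with no unproved assumption. In that setting the problem remains EXPTIME-complete on boards with a sufficiently large fixed number of files.
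\end{abstract}

\section{Introduction}

Many board games become provably intractable on large boards. In 1981, Fraenkel and Lichtenstein showed that Chess is EXPTIME-complete \cite{FL}. In 1987, Adachi, Kamekawa and Iwata did the same for Shogi \cite{AKI}, and in 2019, Zhang did so for Chinese Chess and Janggi \cite{Zhang}. Hardness can survive when one player is confined to forcing moves. In 2000, Cr\^a\c{s}maru and Tromp showed that ladders in Go are PSPACE-complete \cite{CT}. In 2001, Yokota et al.\ showed that Tsume-shogi, where the attacker must always give check, is EXPTIME-complete \cite{Yokota}.

The counterpart of Tsume-shogi in Chinese Chess is king chasing. Its complexity was studied in 2026 by Li, Zhang and Yang \cite{LZY}.

\begin{definition}[The king chasing problem]\ \par
\noindent{\bf Input.} A position of generalized Chinese Chess with Red to move.

\noindent{\bf Output.} Can Red force checkmate by moves that all give check?
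\end{definition}

Li, Zhang and Yang proved NP-hardness by a reduction from 3-SAT, and proposed PSPACE-hardness and EXPTIME-hardness as further goals. In their positions, both armies grow with the formula. We prove EXPTIME-hardness with a red army that is part of the ordinary set. As in \cite{LZY}, the palaces are enlarged along with the board and Black may have any number of pieces. The precise conventions are in Section~\ref{sec:rules}.

\begin{theorem}\label{thm:four}
The king chasing problem on $n\times n$ boards is EXPTIME-complete, even if Red's only pieces are her king, two rooks and two cannons.
\end{theorem}

EXPTIME-completeness alone gives a time lower bound of $2^{n^\varepsilon}$ for some $\varepsilon>0$, whereas exhaustive search takes time $2^{O(n^2)}$. The next theorem closes this gap. In it, and in Theorem~\ref{thm:narrow}, the number of red cannons is not bounded.

\begin{theorem}\label{thm:time}
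The king chasing problem on $n\times n$ boards can be solved in time $2^{O(n^2)}$. There is a constant $c>0$ with the following two properties.
\begin{enumerate}
\item[(a)] No deterministic Turing machine solves the problem in time $O(2^{cn^2})$.
\item[(b)] For every large $n$ there is an $n\times n$ position in which Red wins by king chasing, but needs at least $2^{cn^2}$ checks against the best defence.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:narrow}
There is a constant $w_0$ such that, for every fixed $w\ge w_0$, the king chasing problem on boards with $w$ files is EXPTIME-complete.
\end{theorem}

We reduce from alternating Turing machines, using the following result of Chandra, Kozen and Stockmeyer.

\begin{theorem}[\cite{CKS}]\label{thm:cks}
A language is decidable in deterministic time $2^{O(m)}$ on inputs of length $m$ if and only if an alternating Turing machine accepts it in space $O(m)$.
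\end{theorem}

Two ideas come from \cite{LZY}: a pair of pieces checking in turn drives the king along a corridor, and a threat of mate in one obliges Red to keep checking. Door gadgets are a standard tool \cite{ADGV,Zhang}, and our switch of size two is a form of the symmetric self-closing door of Ani et al.\ \cite{Ani}. The main difficulty is that four red pieces can store only $O(\log n)$ bits. The tape must therefore be written in black pieces, and Black must be forced to update it. We force him by a parity threat: if he refuses an update, the two driving pieces exchange roles and he is mated at the end of the corridor.

Section~\ref{sec:rules} fixes the rules. Section~\ref{sec:reduction} proves Theorem~\ref{thm:four}. Section~\ref{sec:fold} proves Theorems~\ref{thm:time} and~\ref{thm:narrow}, and Section~\ref{sec:conclusion} lists open problems.

\section{Rules of Chinese Chess}\label{sec:rules}

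Pieces stand on the points of a grid of vertical \emph{files} and horizontal \emph{ranks}. The river separates Black's upper half from Red's lower half. We use six types of pieces \cite{WXF}.

\emph{King.} It moves one step horizontally or vertically inside its palace. The two kings may not face each other on an otherwise empty stretch of a file.

\emph{Rook.} It moves along a rank or file over empty points, and may capture the first piece it meets.

\emph{Cannon.} When not capturing, it moves as a rook. It captures the \emph{second} piece in one of the four directions. The first piece, of either colour, is its \emph{screen}.

\emph{Horse.} It takes one orthogonal step and then one diagonal step outward. The point reached by the first step, its \emph{leg}, must be empty.

\emph{Elephant.} It takes two diagonal steps in one direction, and does not cross the river. The middle point, its \emph{eye}, must be empty.

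\emph{Pawn.} A black pawn in Black's half moves and captures one step downward. No other pawns occur below.

Only enemy pieces can be captured, and no move may leave the mover's king attacked. A player who is in check and has no legal move is checkmated.

In the generalized game the board has any size and is given as an array. Each palace is a rectangle in its owner's half, specified with the input. Our positions can be padded, so the results also hold if the sides of a palace are a fixed fraction of the sides of the board. Pieces may stand anywhere in their own half, and we do not require positions to be reachable from an opening array. There is no limit on the number of moves. If Red can force mate, then a fastest strategy never repeats a position, so the ban on perpetual check does not affect the problem.

We shall often use two elementary facts about a red rook or cannon.
\begin{enumerate}
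\item[(F1)] If it is on neither the rank nor the file of the black king, then it can reach these in at most two points: where its rank meets the king's file, and where its file meets the king's rank. We call these its \emph{candidate points}.
\item[(F2)] A cannon on the king's rank or file, with exactly two pieces between it and the king, does not attack the king after any move of its own. Indeed, a move along that line leaves two, zero or three pieces in between.
\end{enumerate}

\section{The reduction}\label{sec:reduction}

Two cannons and one rook will drive the black king back and forth along an L-shaped road. The other rook, the \emph{main rook} $R$, moves in a grid of lines that end on the road. It can enter a line only when the king stands at the end of that line. We first describe the game that $R$ plays.

\subsection{The door game}

A \emph{switch} of size $r\in\{1,2,3\}$ is a row of $r$ \emph{doors}, exactly one of which is open. When Red \emph{operates} the open door, it closes, and Black opens a neighbouring door of the same switch. If $r=1$ he cannot, and Red wins.

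A \emph{network} consists of switches, \emph{hubs}, and a relation saying which doors are \emph{attached} to which hubs. Each hub is attached to at most one door of each switch. Red occupies an attached pair $(h,x)$, where $h$ is a hub and $x$ is a closed door. She has two kinds of move. A \emph{hub move} replaces $h$ by any hub attached to $x$, possibly $h$ itself. A \emph{door move} replaces $x$ by an open door attached to $h$, and operates that door. If Red cannot force a win, then Black has a strategy that prevents it forever, since the game has finitely many states.

Fix an alternating Turing machine $\mathcal M$ that uses linear space. By enlarging the alphabet, we may assume that it has one tape and stays on the $m$ cells holding the input and two end markers. We also assume that the head starts on cell $1$ and moves at every step, and that every non-halting state has two transitions, possibly equal, for each symbol.

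\begin{lemma}\label{lem:network}
From an input of $\mathcal M$ one can compute in polynomial time a network in which Red wins if and only if $\mathcal M$ accepts. Its switches split into sets $\mathcal S_1,\dots,\mathcal S_m$ and its hubs into sets $\mathcal H_1,\dots,\mathcal H_{m+1}$, with sizes bounded in terms of $\mathcal M$. The doors of $\mathcal S_i$ are attached only to hubs of $\mathcal H_i\cup\mathcal H_{i+1}$. If $\mathcal M$ is deterministic and accepts after $T$ steps, then Red needs at least $T$ moves.
\end{lemma}

\begin{proof}
\emph{Step 1: a directed game.} Let Red walk in a directed graph in which some arcs are labelled by doors. She may take a labelled arc only if its door is open, and she then operates the door.

Cell $i$ has the following switches. For each symbol $\sigma$ there is a switch $(\mathit{read}_{i\sigma},\mathit{write}_{i\sigma})$, whose first door is open exactly when the cell holds $\sigma$. There is a switch $(\mathit{first}_i,\mathit{ask}_i,\mathit{second}_i)$ with its middle door open, and a switch $(\mathit{goal}_i)$ of size one. The vertex $(i,q,\epsilon)$, for $\epsilon=\pm1$, means that the head has reached cell $i$ in state $q$ by a move in direction $\epsilon$. The arcs of cell $i$ are as follows.
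\begin{itemize}
\item For accepting $q$, a loop at $(i,q,\epsilon)$ labelled $\mathit{goal}_i$.
\item For non-halting $q$, arcs $(i,q,\epsilon)\to(i,q,\sigma)$ labelled $\mathit{read}_{i\sigma}$.
\item For existential $q$, unlabelled arcs from $(i,q,\sigma)$ to $(i,q,\sigma,1)$ and $(i,q,\sigma,2)$.
\item For universal $q$, an arc $(i,q,\sigma)\to(i,q,\sigma,0)$ labelled $\mathit{ask}_i$, followed by arcs to $(i,q,\sigma,1)$ and $(i,q,\sigma,2)$ labelled $\mathit{first}_i$ and $\mathit{second}_i$.
\item If transition $j$ for $(q,\sigma)$ writes $\sigma'$, enters $q'$ and moves by $\epsilon$, and $1\le i+\epsilon\le m$, an arc $(i,q,\sigma,j)\to(i+\epsilon,q',\epsilon)$ labelled $\mathit{write}_{i\sigma'}$.
\end{itemize}
Red starts at $(1,q_0,+1)$, where $q_0$ is the initial state. The play follows a computation step by step, with Red choosing in existential states and Black in universal ones. So Red wins exactly when $\mathcal M$ accepts.

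\emph{Step 2: one arc per door.} For every door $x$, add a new arc $x^-\to x^+$ labelled $x$. For every old arc $u\to v$ labelled $x$, take a new switch $(g,g')$ with $g$ open. Replace the arc by $u\to x^-$ labelled $g$ and $x^+\to v$ labelled $g'$. After $g$ and $x$, the only open exit from $x^+$ is $g'$. The game is thus unchanged, and each door now labels at most one arc.

\emph{Step 3: the network.} Turn every vertex into a hub. For each arc $u\to v$ with label $x$, take new switches $(a,a')$ and $(b,b')$ with $a$ and $b$ open. Replace the arc by the chain of doors
\[
a,\ b,\ x,\ a',\ b',
\]
omitting $x$ if there is no label. Attach $a$ to $u$, attach $b'$ to $v$, and attach each two consecutive doors to a new hub. Finally, attach the closed door of one more switch of size two to the start vertex. Red starts on this pair.

Red can imitate the directed game by following chains, since a complete passage restores both new switches. Conversely, suppose she is at a vertex $u$. The last door of every chain is closed, so she can only enter the first door $a$ of a chain leaving $u$. If she then turns to another chain, both ends of the abandoned chain stay closed forever. If she goes on to $b$, then from that moment the door behind her is always closed. She is either stuck at a closed label, or can only continue to $v$. Hence she has no way to win other than by a play of the directed game.

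Let $\mathcal S_i$ contain all switches made for cell $i$, with the start switch in $\mathcal S_1$. Put $(i,q,-1)$ in $\mathcal H_{i+1}$, and all other hubs made for cell $i$ in $\mathcal H_i$. These sets have the required properties.
\end{proof}

\subsection{The mate-in-one gadget}

We use coordinates $(x,y)$, with $x$ increasing to the right and $y$ increasing downward. Distances are taken in the maximum norm. All later gadgets are cut out of a rectangle in Black's palace that is filled with black pawns. Thus \emph{every point of the rectangle that is not mentioned holds a black pawn}. The outer twenty layers of pawns are left intact.

Outside the rectangle there are three pieces. Count files from the left and ranks from the bottom. The red king stands on rank $1$, on a file numbered at least $6$. One black rook stands on file $1$, rank $2$, and another on file $2$, rank $3$. If Red makes a move that is not a check, the second rook goes to rank $1$ and mates, because no red piece can cross the outer layers in two moves. So in our positions Red can force mate in the ordinary game exactly when she can do so by king chasing. These three pieces can neither give nor answer a check on the black king, and we ignore them from now on. ``The king'' means the black king.

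\subsection{The ladder gadget}

The king travels along a \emph{road} made of straight \emph{sections}. A section has odd length $L$ and local coordinates $(s,d)$, in which it consists of the points $(s,0)$ for $0\le s\le L$. We call $s$ the \emph{position}. The side $d>0$ is the \emph{front}, and the side $d<0$ is the \emph{back}.

For Theorem~\ref{thm:four} the road has two sections of the same length, meeting at the \emph{corner} $(0,0)$. One has $(s,d)=(x,y)$ and the other has $(s,d)=(y,x)$. In each of them we make the following changes (Figure~\ref{fig:one}, left).
\begin{itemize}
\item Empty the points $(s,0)$ and $(s,-2)$ for $0\le s\le L$, the points $(s,-3)$ for $1\le s\le L$, and the points $(s,d)$ for $1\le s\le L-1$ and $1\le d\le4$.
\item Put black cannons on $(0,-1)$, $(0,-3)$ and $(L+2,0)$, a black elephant on $(-1,-2)$, and a black horse on $(-1,-1)$.
\item Put a red cannon $A$ on $(1,-2)$ and a red rook $B$ on $(2,2)$.
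\end{itemize}
The horse and the rook $B$ are shared by the two sections, while each section has its own cannon $A$. The king starts on the corner. The pieces on $(s,-1)$, $0\le s\le L$, are the screens for $A$.

\begin{figure}[ht]
\centering\small\setlength{\arraycolsep}{3.5pt}
$\begin{array}{r|cccccccccc}
 &-4&-3&-2&-1&0&1&2&3&4&5\\\hline
-4&p&p&p&p&p&p&p&p&p&p\\
-3&p&p&p&p&c&\z&\z&\z&\z&\z\\
-2&p&p&p&e&\z&A&\z&\z&\z&\z\\
-1&p&p&e&h&c&p&p&p&p&p\\
0&p&c&\z&c&k&\z&\z&\z&\z&\z\\
1&p&\z&A&p&\z&\z&\z&\z&\z&\z\\
2&p&\z&\z&p&\z&\z&B&\z&\z&\z\\
3&p&\z&\z&p&\z&\z&\z&\z&\z&\z\\
4&p&\z&\z&p&\z&\z&\z&\z&\z&\z\\
5&p&\z&\z&p&\z&\z&\z&\z&\z&p
\end{array}$\qquad
$\begin{array}{r|ccccccccccc}
 &-3&-2&-1&0&1&2&3&4&5&6&7\\\hline
7&p&p&e&\z&e&\z&e&\z&e&p&p\\
8&p&c&e&\bullet&e&\z&e&\bullet&e&c&p\\
9&p&p&e&\z&\z&\z&\z&\z&e&p&p\\
10&p&c&e&\z&\z&\circ&e&\z&e&p&p\\
11&p&p&e&\z&e&\z&e&\z&e&p&p
\end{array}$
\caption{Left: the corner of the ladder gadget. Right: a switch gadget of size three. The letters $p,e,h,c,k$ denote a black pawn, elephant, horse, cannon and king. A bolt is shown as $\bullet$ and an empty post as $\circ$.}
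\label{fig:one}
\end{figure}

The \emph{lanes} of $A$ and $B$ are $d=-2$ and $d=2$. A \emph{ladder check} is a move of $A$ or $B$ along its lane to the king's position $k$, where $0\le k\le L$ for $A$ and $1\le k\le L-1$ for $B$. Call a board position \emph{intact} if no black piece has moved, apart from the king, the bolts and the captured guards introduced below.

\begin{lemma}\label{lem:forced}
In an intact position, the only possible replies to a ladder check at position $k$ are the king moves to $(k\pm1,0)$.
\end{lemma}

\begin{proof}
A step to the front leaves the king in check, and the point behind him is occupied.

No pawn stands directly above the checking piece or above an empty point between it and the king. The horse and the elephants near the corner have all legs and eyes blocked. The other elephants, introduced below, have $d\ge5$ and cannot reach $d\le2$, and the other horses are farther away still. In each of the four directions from the checking piece, the second piece is not a black cannon. When $B$ checks, the nearest pieces on the line $d=1$ are pawns, so no cannon can slide to $(k,1)$. Hence Black can neither capture nor interpose.

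When $A$ checks, its screen cannot move. A pawn screen is blocked by the king or by the next pawn. The cannon on $(0,-1)$ has four occupied neighbours and attacks no red piece.
\end{proof}

Suppose the king is at an end of a section, and number the positions from that end. Suppose $A$ and $B$ are at positions $1$ and $2$. Red can play $A$ to $0$, $B$ to $1$, $A$ to $2$, $B$ to $3$, and so on. The point behind the king is always occupied or attacked, so by Lemma~\ref{lem:forced} he must advance or be mated. He reaches $L$ with $A$ at $L-1$ and $B$ at $L-2$, which is the starting arrangement seen from the other end. Red can then enter the next section, or turn back if the road ends. We call this procedure the \emph{sweep}. It brings the king to every point of the road again and again.

Red has other ladder checks, and Black needs a rule for them. We say that the \emph{ladder condition} holds if $A$, $B$ and the king occupy three consecutive positions $j,j+1,j+2$, and $A$ precedes $B$ exactly when $j$ is even. Since $L$ is odd, this does not depend on the end from which we count.

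\begin{lemma}\label{lem:ladder}
Suppose the ladder condition holds and Red gives a ladder check at $k$. If the piece came from a neighbouring position, let the king step to that position. If it came from $k\mp2$, let him step to $k\pm1$. Then he stays in the section and the ladder condition holds again. He is sent to position $0$ only by a check of $A$ at position $1$.
\end{lemma}

\begin{proof}
In the first case, neither $j$ nor the order of $A$ and $B$ changes. In the second case, $j$ changes by one and the order is reversed. If the king is at an end, the piece at distance two is $B$, which has no ladder check there, so he never leaves the section. Finally, if he arrives at $0$, then the piece that has just moved to $1$ is $A$, by the ladder condition.
\end{proof}

\subsection{The switch gadget}

The \emph{field} is the square $[15,L-15]^2$, which we empty. A \emph{line} starts from a point $(t,0)$ of the road, called its \emph{site}. It consists of the points $(t,d)$ with $d\ge1$, up to the far edge of the field, and we empty these too. A \emph{bundle} of size $r$ consists of $r$ lines with sites $t,t+2,\dots,t+2r-2$.

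A switch of size $r$ is represented by a bundle of size $r$ running downward, with one line for each door. A hub is represented by a bundle of size two running to the right. Parallel bundles are at least $20$ apart. Every site is at least $30$ from the ends of its section, and every line is at least $30$ from all sections parallel to it. There is room for this with $L=O(m)$.

In each bundle, write $u=s-t$ and use coordinates $(u,d)$ (Figure~\ref{fig:one}, right).
\begin{itemize}
\item In the columns $u=-1,1,\dots,2r-1$, replace all pawns with $1\le d\le14$ by black elephants.
\item If $r\ge2$, empty $(1,9)$ and $(1,10)$, and put black cannons on $(-2,8)$ and $(-2,10)$.
\item If $r=3$, also empty $(3,9)$, and put a black cannon on $(6,8)$.
\end{itemize}
The first, second and third lines have \emph{posts} at $(0,8)$, $(2,10)$ and $(4,8)$. All posts of the bundle but one hold a black elephant, called a \emph{bolt}. A line is \emph{closed} if its post holds a bolt, and \emph{open} otherwise. Initially the open line of a switch is that of its open door, and the open line of a hub is arbitrary.

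The only empty eyes of a bolt are $(1,9)$ and, if $r=3$, $(3,9)$. So a bolt can move exactly to an empty neighbouring post. If a red piece captures a bolt, one of the cannons recaptures. These cannons are walled in and have no non-capturing moves.

\subsection{The crossing gadget}

Suppose the bundle of a switch, with first file $x_0$, crosses the bundle of a hub, with ranks $y_0$ and $y_0+2$. We put black horses, called \emph{guards}, on $(x_0+u,y_0-2)$ and $(x_0+u,y_0+4)$ for each $u$ listed below.
\[
\begin{array}{c|cccc}
\text{door attached to the hub}&\text{none}&\text{first}&\text{second}&\text{third}\\\hline
r=1&\{-1\}&\emptyset&&\\
r=2&\{1\}&\{3\}&\{-1\}&\\
r=3&\{-1,3\}&\{3\}&\{-1,5\}&\{1\}
\end{array}
\]
No guard stands on a line. The only points of lines attacked by the upper guard are $(x_0+u\pm1,y)$ with $y\in\{y_0-4,y_0\}$. For the lower guard they are $(x_0+u\pm1,y)$ with $y\in\{y_0+2,y_0+6\}$. The legs of these moves lie on no line. It follows that:
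\begin{itemize}
\item the crossing of a door's line with a hub's line is unguarded exactly when the door is attached to the hub;
\item no point of a line is attacked by two guards.
\end{itemize}

A \emph{probe} is a move of $R$ to an unguarded crossing on an open line $\ell$ while the king is on the site of $\ell$. It gives check.

\begin{lemma}\label{lem:probe}
Suppose Red interrupts the sweep in an intact position to probe $\ell$. Then she can force either mate or the move of a bolt onto $\ell$. In the second case the position is intact, $R$ is on $\ell$ in the field, and the king, $A$ and $B$ have not moved.
\end{lemma}

\begin{proof}
No pawn stands directly above a point of $\ell$. The elephants in the columns of a bundle keep $u$ odd and $d\le16$, so they reach no line. No black cannon can slide onto a line. Nor does one attack the field: all are within distance $10$ of the road, behind a wall that is solid apart from the lines, and the black pieces directly behind a site are pawns. So Black can only interpose a guard, interpose a bolt, or step along the road.

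If he interposes a guard, $R$ captures it and checks again, from a point that no other guard attacks. This can happen only finitely often. If he interposes a bolt, we are done.

Suppose he steps. Number the positions in the direction of the sweep, so that $A$ has been checking at even positions. The king was at some position $k$, and the ladder pieces are at $k-2$ and $k-1$. So he goes to $k+1$, and $R$ attacks $k$. Red plays the piece at $k-2$ to $k+1$, the other piece to $k+2$, and so on. Now $A$ checks at the odd positions. In the end $B$ checks at $L-1$, the king goes to $L$, and $A$ checks at $L$. The point $(L-1,0)$ is attacked and $(L+1,0)$ is occupied, so this is mate by Lemma~\ref{lem:forced}.
\end{proof}

\subsection{Piecing together}

Given the network of Lemma~\ref{lem:network}, we build the gadgets above. We put $R$ where the line of the starting door crosses the closed line of the starting hub. The position fits on an $n\times n$ board with $n=O(m)$ and is computable in polynomial time. Red has her king, two rooks and two cannons.

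\begin{lemma}\label{lem:complete}
If Red wins in the network, then she wins by king chasing.
\end{lemma}

\begin{proof}
We may assume that her strategy alternates hub moves and door moves, beginning with a hub move. For a hub move her target is the open line of the new hub, and for a door move it is the line of the new door. The target meets the line probed last (initially, the line of the starting door) at an unguarded crossing. The rook is not already there, because it stands on a crossing of two closed lines or on a point where it captured a guard.

Red sweeps until the king is on the site of the target, and probes it. If $R$ happens to attack a point of the road meanwhile, the king is only mated sooner. By Lemma~\ref{lem:probe}, Black is mated or moves a bolt onto the target. For a door move, this closes the door and opens a neighbour of Black's choice, as in the network. Red then resumes the sweep. Eventually she probes a bundle of size one. It has no bolt, so she mates.
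\end{proof}

For the converse, Black follows Table~\ref{tab:defence}. It uses the coordinates of a section containing the king, who is at $(k,0)$, and $A'$ is the cannon of the other section. When the king is on the corner, we use the section along which $A$ has checked or on which $B$ has landed. After the reply in row 3 we call the corner \emph{sealed}.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|p{0.36\textwidth}|p{0.50\textwidth}}
&Red's check&Black's reply\\\hline
1&A ladder check.&Step as in Lemma~\ref{lem:ladder}. If this would lead to a sealed corner, capture $A$ on $(1,-2)$ with the horse instead.\\\hline
2&$B$ moves to a point $(p,0)$ of the road.&Capture it with a cannon. If $p>k$, use the one on $(L+2,0)$. If $p<k$, use the one on $(-3,0)$, or the one on $(-1,0)$ if the corner is sealed.\\\hline
3&$A'$ moves to $(-2,0)$, and $k>0$.&Move the cannon from $(0,-1)$ to $(0,0)$.\\\hline
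4&$R$ captures a bolt or moves to a guarded crossing.&Capture $R$ with the protecting cannon or the guard.\\\hline
5&A probe.&Interpose a bolt.
\end{tabular}
\caption{Black's defence.}\label{tab:defence}
\end{table}

\begin{lemma}\label{lem:defence}
As long as Black follows Table~\ref{tab:defence}, every check available to Red appears in the table. The listed reply is legal, unless the check is a probe of a bundle of size one.
\end{lemma}

\begin{proof}
We regard a captured ladder piece as keeping the position from which it made its last move. We show by induction that the following also hold at each of Red's turns.
\begin{enumerate}
\item[(I1)] The ladder condition holds in every section containing the king. In any other section, $A$ is at distance $1$ from the end nearer to the king, unless (I2) applies.
\item[(I2)] At a sealed corner, $A'$ is on $(-2,0)$, and exactly two black pieces stand between it and the part of the line $d=0$ on which the king moves.
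\item[(I3)] Until $R$ is captured, every bundle has exactly one open line, and $R$ is on an unguarded crossing of two closed lines.
\end{enumerate}
Under these conditions, the only red pieces that can be on the king's rank or file are $R$ behind a bolt and $A'$ behind two black pieces. So the king is not in check, and any check must be given by the piece that moves. We go through the pieces, using (F1) and (F2).

The cannon $A$ at position $p$ has candidate points $(k,-2)$ and $(p,0)$. The first gives row 1. The second is empty and lies beyond the screen, or is a sealed corner with no screen before it. In both cases $A$ cannot move there.

The rook $B$ at position $p$ has candidate points $(p,0)$ and $(k,2)$. The first gives row 2. The second gives row 1 if $0<k<L$, gives row 2 in the other section if $k=0$, and is blocked from the king by the pawn on $(L,1)$ if $k=L$.

Let $k>0$. If the corner is not sealed, $A'$ is on $(-2,1)$, with candidate points $(-2,0)$ and $(k,1)$. A check from the first is row 3. The second is adjacent to the king, so there is no screen. If the corner is sealed, $A'$ has no check by (F2).

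The rook $R$ cannot pass a bolt, so it stays at distance at least $8$ from the road. From there it can see the king only along the line of his site. To do so it must capture the bolt of one of its own lines, or stop at a crossing with an open line. These are rows 4 and 5.

It remains to check the replies. In row 1, the only black pieces that can obstruct the road stand on a sealed corner or at the position of the captured $B$, and the step never leads to the latter. If it leads to a sealed corner, then $A$ is on $(1,-2)$ by Lemma~\ref{lem:ladder}. The horse's leg $(0,-1)$ was vacated in row 3, so the capture is possible.

In row 2, the screens of the three cannons are $(L+1,0)$, $(-1,0)$ and $(0,0)$ respectively, and nothing else is in the way. In the last case, the capturing cannon stays between $A'$ and the king, so (I2) is kept. Row 3 adds a second piece between $A'$ and the king. Rows 4 and 5 are possible by construction, and the bolt in row 5 leaves a line on which $R$ does not stand. In every case (I1)--(I3) hold afterwards, so the king is out of check.
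\end{proof}

\begin{lemma}\label{lem:sound}
If Red can force mate with at most $T$ checks, then she can win in the network with at most $T$ moves.
\end{lemma}

\begin{proof}
Let Black follow Table~\ref{tab:defence}. By (I3), the open lines and the crossing occupied by $R$ describe a state of the network. Every probe is a legal hub move or door move, and Black's choice of bolt can realize either of his choices in the network. Rows 1--3 do not change the state, and after row 4 there are no more probes. By Lemma~\ref{lem:defence}, Red cannot mate before she probes a bundle of size one. So if Black can survive $T$ moves in the network, he can survive $T$ checks on the board.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
A board with $N$ points has at most $2\cdot15^N$ positions, so backward induction solves the problem in time $2^{O(N)}$. By padding, some EXPTIME-complete language is decidable in time $2^{O(m)}$. Let $\mathcal M$ be a machine for it given by Theorem~\ref{thm:cks}. By Lemmas~\ref{lem:network}, \ref{lem:complete} and~\ref{lem:sound}, $\mathcal M$ accepts an input exactly when Red wins the corresponding position.
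\end{proof}

\section{Folding the reduction}\label{sec:fold}

The position above spends area $\Theta(m^2)$ on $m$ tape cells. We now reduce the area to $O(m)$ by using a winding road. The switch and crossing gadgets stay the same. The ladder gadget is replaced by one that can turn in both directions.

\subsection{The two-cannon ladder gadget}

Sections now have various odd lengths $L\ge61$. Two consecutive sections share an end, in one of two ways. At a \emph{corner} they are perpendicular, and both fronts lie inside the right angle. At a \emph{joint} they are collinear, and their fronts lie on opposite sides. A maximal straight part of the road is a \emph{side}. Every section is built as follows (Figure~\ref{fig:two}).
\begin{itemize}
\item Empty $(s,0)$ and $(s,-2)$ for $0\le s\le L$, and $(s,-3)$ and $(s,-4)$ for $1\le s\le L-1$. Also empty the two \emph{notches} $(2,1)$ and $(L-2,1)$.
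\item Put black cannons on the screens $(s,-1)$ for $0\le s\le L$, except that the screen behind a site remains a pawn.
\item Put black elephants on $(-1,-2)$, $(0,-3)$, $(L,-3)$ and $(L+1,-2)$. At an end that is a corner, put a black horse on $(-1,-1)$ or $(L+1,-1)$ respectively.
\item Give the section two red cannons of its own: $A$ on the lane $d=-2$, and $B$ on the lane $d=-3$.
\end{itemize}
The king starts at one end of the road. In each section, $A$ and $B$ start at distances $1$ and $2$ from the end nearer to him along the road. Ladder checks are defined as before.

\begin{figure}[ht]
\centering\small\setlength{\arraycolsep}{3.5pt}
$\begin{array}{r|cccccccc}
 &-4&-3&-2&-1&0&1&2&3\\\hline
-4&p&p&p&p&p&\z&\z&\z\\
-3&p&p&p&p&e&\z&B&\z\\
-2&p&p&p&e&\z&A&\z&\z\\
-1&p&p&e&h&c&c&c&c\\
0&p&e&\z&c&k&\z&\z&\z\\
1&\z&\z&A&c&\z&p&\z&p\\
2&\z&B&\z&c&\z&\z&p&p\\
3&\z&\z&\z&c&\z&p&p&p\\
4&\z&\z&\z&c&\z&p&p&p
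\end{array}$\qquad\qquad
$\begin{array}{r|ccccccc}
 &-3&-2&-1&0&1&2&3\\\hline
-4&p&p&p&p&\z&\z&\z\\
-3&p&p&p&e&\z&B&\z\\
-2&p&p&e&\z&A&\z&\z\\
-1&p&\z&p&c&c&c&c\\
0&\z&\z&\z&k&\z&\z&\z\\
1&c&c&c&c&p&\z&p\\
2&\z&\z&A&\z&e&p&p\\
3&\z&B&\z&e&p&p&p\\
4&\z&\z&\z&p&p&p&p
\end{array}$
\caption{A corner (left) and a joint (right) of the two-cannon ladder gadget.}
\label{fig:two}
\end{figure}

\subsection{The layout}

Let $D$ be a large even constant depending on $\mathcal M$. Take an array of $D\times D$ squares, called \emph{rooms}, with gaps of width $D$ between them. The array has an even number $a$ of columns and an odd number $b\ge3$ of rows. Group the columns into bands of two. Traverse the bands from left to right, alternately downward and upward. Inside a band, take the rows one at a time, alternately from left to right and from right to left. This visits every room once, and turns in every room outside the top and bottom rows.

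Join consecutive rooms by the square between them. The union is a simple polygon. Its maximal straight parts are called \emph{halls}. They are alternately horizontal and vertical, consecutive halls overlap in a room, and there are more than $a(b-2)$ of them. If
\begin{equation}\label{eq:room}
a(b-2)\ge2m+3,
\end{equation}
we can choose consecutive halls $H_1,V_1,H_2,\dots,V_m,H_{m+1}$, with the $H_i$ horizontal, avoiding the first and last halls of the polygon.

The road follows the boundary of the polygon. Orient the boundary, whose vertices have even coordinates, and shift every side that runs leftward or upward sideways by one unit. A side now has odd length exactly when its two neighbours run in opposite directions, that is, when its two corners are both convex or both reflex. Such a side is one section. Every other side has even length, and we cut it into two odd sections by a joint at distance $61$ from its reflex corner. The only exception is at the free end of the first hall. There we delete the end side, and make each of its two neighbours a single section, shortened by one unit if necessary. The road is then a path whose sections meet at corners and joints as required. Non-consecutive sections are at least $60$ apart.

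The field consists of the points inside the shifted boundary at distance at least $15$ from it. The bundles of $\mathcal H_i$ run through $H_i$ from its left end, and those of $\mathcal S_i$ run through $V_i$ from its top end. Each such end lies on a section with a convex corner, so the front of that section faces the field. For large $D$, the spacing rules of the switch gadget can be met. Every bundle of $\mathcal S_i$ crosses every bundle of $\mathcal H_i\cup\mathcal H_{i+1}$, and we put a crossing gadget at each such place. We place $R$ as before. The construction fits in a rectangle of width $O(a)$ and height $O(b)$.

\subsection{Piecing together}

\begin{lemma}\label{lem:foldcomplete}
Lemmas~\ref{lem:forced}, \ref{lem:probe} and~\ref{lem:complete} hold for the folded position.
\end{lemma}

\begin{proof}
Consider a ladder check in an intact position. The only pawns adjacent to a lane are the screens behind sites. Their sections have the back facing up or left, so these pawns are blocked by the king or by the next screen. The corner horses cannot move. No elephant can enter a lane: the elephant on $(-1,-2)$ is blocked by $(0,-1)$ and $(0,-3)$, the one on $(0,-3)$ would land on a black piece, and those in the front wall reach at most $d=-1$. In each direction from the checking piece, the second piece is not a black cannon. A cannon screen attacks no red piece when the king is in front of it, and its two neighbours on $d=-1$ are occupied. So it can at most slide to $(k,-2)$, where it is still the only screen. No other black cannon can reach that point. A step of the king to the front leaves him in check. This proves Lemma~\ref{lem:forced}.

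When the king is on a joint, the cannon $A$ of each section attacks the neighbouring road point of that section. So when one of them checks, the other prevents the king from stepping into its own section. The sweep therefore passes through a joint, and the final check in Lemma~\ref{lem:probe} is mate at a joint as well. The new black cannons are within distance $10$ of the road, and none can slide onto a line. The rest of the two proofs is unchanged.
\end{proof}

\begin{lemma}\label{lem:foldsound}
Lemmas~\ref{lem:defence} and~\ref{lem:sound} hold for the folded position.
\end{lemma}

\begin{proof}
Row 2 of Table~\ref{tab:defence} is no longer needed. Row 3 applies at either corner of the king's side, in the coordinates of the section of that side which ends at the corner. We add to (I1) that in a section not containing the king, $B$ is at distance $2$ from the end nearer to him along the road. The analysis of $R$ and of the replies is unchanged. We must show that under (I1)--(I3) no red cannon attacks the king, and that rows 1 and 3 list all checks by cannons.

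Call a point \emph{exposed} if it is on the king's rank or file, with at most one black piece between it and the king. A cannon that gives check after Red's move, whether it has moved or not, stands on a point that was exposed before the move. Follow the four rays from the king as far as the second black piece. Every exposed point is either within distance $5$ of a side containing the king, or on the line of his site extended by two points. Points of the second kind are at least $13$ from every section but his own.

Let $X$ be a red cannon of a section $S$. There are two cases.

\emph{Case 1: $S$ lies on a side containing the king.} In the coordinates of $S$, the king is at $(k,0)$, possibly with $k\notin[0,L]$, and $X$ is at a position $p\ne k$. So $X$ is not exposed. It cannot reach the candidate point $(p,0)$, as in Lemma~\ref{lem:defence}. Its other candidate point is on its lane at position $k$. A move there is a ladder check, or else a capture over the elephant that ends the lane. Since the king is level with the captured piece, the latter can only happen at a joint, say at $s=0$. If $A$ captures on $(-2,-2)$, it has no screen, because $(-2,-1)$ is a notch of the next section. If $B$ captures on $(-1,-3)$, there are two pieces in between, on $(-1,-2)$ and $(-1,-1)$. Neither move gives check.

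\emph{Case 2: $S$ lies on no side containing the king.} Number the positions of $S$ from the end nearer to the king. Then $X$ is on $(1,-2)$ or $(2,-3)$, or on $(0,-2)$ at a sealed corner. Its only forward capture is on $(1,1)$, $(2,2)$ or $(0,0)$ respectively. So $X$ stays within distance $6$ of $S$. If it is on an exposed point or can reach one, then $S$ is within distance $11$ of the king's side, and hence shares a corner with that side. The king is then at $(0,k)$ with $k\ge1$, in the coordinates of $S$.

If $X$ is on $(0,-2)$, it is not exposed and has no check, by (I2) and (F2). If $X$ is on $(1,-2)$, its candidate points are $(0,-2)$, which gives row 3, and $(1,k)$, which is adjacent to the king. If $X$ is on $(2,-3)$, its candidate points are $(0,-3)$ and $(2,k)$. It has no screen for capturing the elephant on $(0,-3)$. It can reach $(2,k)$ only if $k=2$, and then gives no check, because $(1,2)$ is a notch of the next section.

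Thus no red cannon stands on an exposed point, and the only cannon checks are those in rows 1 and 3. The proof of Lemma~\ref{lem:sound} now applies as it stands.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The upper bound was shown in the proof of Theorem~\ref{thm:four}. For a fixed machine $\mathcal M$, choose $a,b=O(\sqrt m)$ satisfying \eqref{eq:room}. There is then a constant $C$ such that the folded position fits on every $n\times n$ board with $n^2\ge Cm$. It is computable in polynomial time. By Lemmas~\ref{lem:network}, \ref{lem:foldcomplete} and~\ref{lem:foldsound}, Red wins it exactly when $\mathcal M$ accepts.

(a) By the time hierarchy theorem \cite{HS}, some language is decidable in time $O(8^m)$ but not in time $O(2^m)$. Let $\mathcal M$ be a machine for it given by Theorem~\ref{thm:cks}, and take $n=\lceil\sqrt{Cm}\,\rceil$, so that $n^2\le4Cm$. An algorithm for king chasing with running time $O(2^{n^2/(4C)})$ would decide the language in time $O(2^m)$, which is impossible.

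(b) Let $\mathcal M$ be a deterministic machine that counts through all binary strings between its end markers and then accepts. It takes at least $2^{m-2}$ steps. With the constant $C$ of this machine, take $m=\lfloor n^2/C\rfloor$. Red wins the folded position, and by Lemmas~\ref{lem:network} and~\ref{lem:foldsound} she needs at least $2^{m-2}$ checks.

Any sufficiently small $c>0$ serves for both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Use the machine from the proof of Theorem~\ref{thm:four}. Take $a=2$ and an odd $b=O(m)$ satisfying \eqref{eq:room}. The folded position needs only a constant number $w_0$ of files, and fits on any wider board with $O(m)$ ranks. Red wins it exactly when the machine accepts. Membership in EXPTIME was shown above.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

King chasing in generalized Chinese Chess is EXPTIME-complete when Red attacks with just the two rooks and two cannons of the ordinary set. When she may have more cannons, exhaustive search is optimal up to the constant in the exponent, and a fixed number of files already suffices for EXPTIME-hardness. We do not know whether two or three attacking pieces suffice in Theorem~\ref{thm:four}, or whether Theorems~\ref{thm:time} and~\ref{thm:narrow} hold for a bounded red army. Our constant $w_0$ is large, and it would be interesting to reach the nine files of the ordinary board.

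\end{document}
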